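\documentclass[11pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hr}{\mathsf{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sensing Capacity of Counting Sensors:\\ Discs versus Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors are dropped at random on a two-dimensional binary
nearest-neighbor Markov random field. Each reports the number of
targets in its coverage region, plus noise of a fixed distribution
with finite fourth moment. We show that the shape of the region decides
whether the sensing capacity grows with the range. For discs of integer
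radius $c$ the capacity is $(1+o(1))\ln c/(2\Hr)$ as $c\to\infty$,
where $\Hr$ is the entropy rate of the field. For dilates of a convex
polygon with rational slopes, such as a square, it stays bounded. Both
results hold for all positive isotropic potentials, and for every
positive distortion below a level $D_0$ that equals the distortion of
blind guessing when the field has a single phase.
\end{abstract}

\section{Introduction}

We ask whether the outline of a sensor's field of view affects how many
sensors it takes to map a field of targets. The question is clearest
for a sensor that simply counts the targets it covers. A longer range
gives the count more possible values, so one reading can carry more
information. It also makes nearby sensors cover almost the same cells,
so their readings become redundant. We find that the first effect wins
for round sensors and the second wins for square ones.

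We use the model of Rachlin, Negi and Khosla \cite{RNK05}, in which a
randomly deployed network encodes a Markov random field. Its sensing
capacity $C(D)$ is the largest number of grid cells per sensor at which
all but a fraction $D$ of the cells can be recovered reliably. For
counting sensors on discs of integer radius $c$, with fixed additive
noise of finite fourth moment, we prove that
\[
\frac{C(D)}{\ln c}\longrightarrow\frac1{2\Hr}
\qquad(c\to\infty,\ 0<D<D_0).
\]
Here $\Hr$ is the entropy rate in nats, and $D_0>0$ is defined in
(\ref{D0}). The limit depends on the field only through $\Hr$, even at
a phase transition, and it depends on neither the noise nor $D$. If the
disc is replaced by a convex polygon with rational slopes, then $C(D)$
is bounded in $c$ for the same distortions.

Earlier work gives bounds of a different kind. The lower bounds of
\cite{RNK05,RNK09} come from the method of types and apply to any
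sensing function, but they weaken as the range grows. For counting
sensors on a uniform field, the bound of \cite{RNK05} is
$O(c^{-2}\ln c)$, while the capacity tends to infinity. Aeron, Zhao and
Saligrama \cite{AZS} give upper bounds for linear sensors, including
sensors that sum an interval in one dimension. To our knowledge, the
growth of the capacity with $c$ has not been determined before, and its
dependence on the shape has not been considered.

Section \ref{sec:model} describes the model and related problems.
Section \ref{sec:thm} states and proves the two theorems. Section
\ref{sec:ex} evaluates the limit for several fields.

\section{Sensor Network Model}\label{sec:model}

Logarithms are natural unless marked otherwise. We write $H$ and $I$
for entropy and mutual information, $\|\cdot\|$ for the Euclidean norm,
$\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $W_2$ for the
quadratic Wasserstein distance. The letters $Z,Z_0,Z_1,Z_2$ denote
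standard Gaussian vectors.

Recovering bits from subset sums is the coin weighing problem. If any
subset of $M$ coins may be weighed, a weighing is worth
$(\frac12+o(1))\log_2M$ bits \cite{ER,Lin}. Our first theorem says that
random translates of a single disc with $M\approx\pi c^2$ cells are
worth half of that. Overlapping local measurements are also the basis
of spatial coupling \cite{KRU,DJM,HM}, from which we borrow the idea of
a moving decoding front. In particular, the harmonic weights in
(\ref{T}) are those used for pooled data by Hahn-Klimroth and M\"uller
\cite{HM}, and our recursion is analogous to the state evolution of
\cite{DJM}. Those analyses use pools or coefficients drawn at random
within a band, and a more structured design is studied numerically in
\cite{JM}. Here only the position of a sensor is random. Recovery from
all sliding box sums is studied in \cite{FN,Fel}. A contrast between
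discs and boxes is also familiar from discrepancy theory \cite{BC}.

The target field $F$ assigns $0$ or $1$ to each of the $N=k^2$ cells of
a $k\times k$ torus, with law
\[
P(f)\propto\prod_x\phi(f_x)\prod_{x\sim y}\psi(f_x,f_y).
\]
The second product is over nearest neighbors, $\phi$ and $\psi$ are
positive, and $\psi$ is symmetric. This includes every field of
\cite{RNK05}. Each of $n$ sensors chooses a cell independently and
uniformly. Its ideal output is the number of targets within Euclidean
distance $c$ of that cell, where $c$ is an integer. Its reading is the
ideal output plus an independent copy of a noise variable $\Xi$. The
law of $\Xi$ does not depend on $c$, and $\E\Xi=0$, $\E\Xi^4<\infty$.
The case $\Xi=0$ is allowed. The decoder receives the positions and
readings, together denoted $Y$.

The \emph{rim} of a square is its outermost layer of cells. Given their
rims, disjoint squares are independent. Put
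\begin{equation}\label{D0}
D_0=\limsup_{b\to\infty}\ \min_\omega\ \frac1{b^2}
\sum_{x\in\{1,\dots,b\}^2}\ \min_{f\in\{0,1\}}
P(F_x=f\mid\text{rim}=\omega).
\end{equation}
There is an $\eta>0$ such that each cell takes each value with
probability at least $\eta$, given all other cells. Hence
$D_0\ge\eta$. If the Gibbs measure on $\mathbb Z^2$ is unique, $D_0$ is
the error rate of always guessing the likelier symbol.

Our fields are Ising models, and we use the classification of their
Gibbs measures on $\mathbb Z^2$. Every Gibbs measure is a mixture of
two extremal ones, $\mu^+$ and $\mu^-$, which may coincide. If they
differ, they are exchanged either by the flip $0\leftrightarrow1$, or
by every lattice symmetry that swaps the even and odd sublattices. See
\cite[Ch.~3]{FV} for ferromagnets in a nonzero field, and \cite{GH} for
the Aizenman--Higuchi theorem and its extension to antiferromagnets.
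The measure $\mu=(\mu^++\mu^-)/2$ is invariant under all lattice
symmetries. By compactness:

\smallskip\noindent
(U) If a local function has the same mean under $\mu^+$ and $\mu^-$,
then its conditional mean given a surrounding rim converges to that
value as the rim recedes, uniformly in the values on the rim.
\smallskip

The energy averaged over two adjacent cells is such a function. Also,
changing the rim changes the log partition function of a $b\times b$
square by $O(b)$. So the entropy per cell of a square given its rim
converges, uniformly in the rim values. The limit is the entropy rate
$\Hr>0$ of $\mu$.

\section{Sensor Network Capacity Theorems}\label{sec:thm}

The distortion of an estimate is the fraction of cells where it differs
from $F$. A rate $R$ is achievable at distortion $D$ if, with
$n=\lceil N/R\rceil$ sensors, some decoder has distortion below $D$
with probability tending to one as $k\to\infty$. The sensing capacity
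$C_c(D)$ is the supremum of the achievable rates at range $c$.

We do not use a union bound over pairs of fields. Instead we reveal the
field from the bottom up and bound its conditional entropy. Given a
little side information, a reading depends only on the two ends of each
row of its disc. A disc that reaches $j$ rows into the unknown region
then has about $2j$ unknown terms. Because the circle is curved, the
discs whose boundaries pass through one cell share almost no other
unknown terms. Together they act like a Gaussian channel on that cell.
Its signal-to-noise ratio improves across the $\ln c$ scales of $j$,
and the I-MMSE identity \cite{GSV} evaluates the total. We first define
the objects needed to make this precise.

\emph{The sensor density.} We place a Poisson number of sensors, with
mean $\alpha$, at each position. The total is concentrated and sensors
can be discarded. So it suffices to treat this model, with $\alpha$
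slightly below $1/R$ for achievability and slightly above it for
converses. Let $X_h$ be the ideal output at position $h$. If the side
information $G$ is independent of $Y$ given $F$, then
\begin{equation}\label{deriv}
\frac{d}{d\alpha}I(F;Y\mid G)=\sum_hI(F;X_h+\Xi\mid G,Y),
\end{equation}
where $\Xi$ is a fresh copy of the noise. The right side is
nonincreasing in $\alpha$, since readings are independent given $F$.

\emph{The scales.} Let $L=\ln c$ and $\alpha=a/L$, with $a>0$ fixed.
Let $\ell$ and $\rho$ be the least powers of two above
$\exp(L^{1/4})$ and $\exp(L^{1/2})$. A quantity is \emph{negligible} if
it is $O(L^{-r})$ for every $r$. Examples are $\ell^{-1/2}$ and any
fixed power of $\ell$ divided by $\sqrt\rho$. The letter $A$ denotes
constants independent of $c$ and $k$.

A law on $\Lambda=\{1,\dots,k\}^2$ is \emph{admissible} if it is Gibbs
given the rim of $\Lambda$, the law of the rim being arbitrary. The
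torus law is admissible. Let $Y^\circ$ be the data of the sensors whose
discs lie inside $\Lambda$. Estimates as $c\to\infty$ are uniform over
$k\ge c^2$ and over admissible laws.

\emph{The partial sums.} Tile $\Lambda$ from its lower left corner by
$\ell\times\ell$ squares, called \emph{bricks}. Let $\Omega$ record $F$
on their rims and on the at most $2\ell k$ leftover cells. Let $V$
consist of $\Omega$ and the sum of $F$ along each row of each brick.
Then $H(V)/N$ is negligible. For $x$ in a brick, let $S_x$ be the sum
of $F$ along that row of the brick, up to and including $x$. Put $S=0$
outside the bricks and $F=0$ outside $\Lambda$. Within a brick, $S$ and
$F$ determine each other.

We index a sensor by its \emph{tip} $h$, the unique top cell of its
disc. Let $w(t)=\sqrt{2ct-t^2}$. For $0\le j\le2c$, let $\cP$ contain
the point $(\lfloor w(j)\rfloor,-j)$ with sign $+1$ and the point
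$(-\lfloor w(j)\rfloor-1,-j)$ with sign $-1$. Write $\chi_p$ for the
sign of $p\in\cP$ and $j_p$ for its \emph{depth} $j$. Summing the disc
row by row gives
\begin{equation}\label{ends}
X_h=\sum_{p\in\cP}\chi_pS_{h+p}+(\text{a function of }V).
\end{equation}

\emph{The Gaussian channel.} Let $U^s_x=sS_x+\beta_x(s)$, where the
$\beta_x$ are Brownian motions independent of each other and of
everything else. Put
\[
e^s=S-\E[S\mid V,U^s],\qquad g_x(s)=\E[(e^s_x)^2\mid\Omega].
\]
Given $\Omega$, the restrictions of $e^s$ to different bricks are
independent and centered, and $|e_x^s|\le\ell$. A cell is
\emph{central} if it is at distance at least $\sqrt\ell$ from the rim
of its brick. Let $m_c(s)$ be the maximum of $g_x(s)$ over central
cells and rim values, and let $\bar m(s)=\limsup_{c\to\infty}m_c(s)$.
Both functions are nonincreasing. The I-MMSE identity \cite{GSV} states
that the derivative in $s$ of the information carried by this channel
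is half the minimum mean square error of its input.

\begin{theorem}[Discs]\label{disc}
For every field and noise law as in Section \ref{sec:model}, and every
$0<D<D_0$,
\[
\lim_{c\to\infty}\frac{C_c(D)}{\ln c}=\frac1{2\Hr},
\]
where $c$ runs through the integers.
\end{theorem}

The proof occupies the next six subsections.

\subsection{The area under the error curve}

\begin{lemma}\label{area}
For all $s>0$ and all cells,
$g_x(s)\le48\min(s^{-2/3},s^{-4/3})$. Moreover
$\int_0^\infty\bar m=2\Hr$, and for fixed $s$,
\begin{equation}\label{remain}
H(F\mid V,U^s)\ge\frac N2\int_s^\infty\bar m-o(N).
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $s\ge1$, rounding $U^s_x/s$ to an integer has mean square error at
most $16\,\E Z^4/s^2=48/s^2$. For $s<1$, let $b=\lceil s^{-1/3}\rceil$.
If $b>\ell$, use $|e^s_x|\le b$. Otherwise average $U^s/s$ over $b$
consecutive cells of the brick row, including $x$. The mean square
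error is at most $b^2+1/(bs)\le5s^{-2/3}$.

Now fix $s$ and any $b$, and consider a $b\times b$ window inside a
brick. Let $\Pi$ subtract the row means in the window, so that $\Pi S$
is a function of $F$ in the window. Estimate $\Pi S$ by its conditional
mean given $\Pi U^s$, computed as if $F$ had law $\mu$. Estimate the
row means of $S$ by those of $U^s/s$. Under $\mu$, the mean square
error per cell is $m^{(b)}(s)+1/(bs)$, where by I-MMSE
\[
\int_0^\infty m^{(b)}\le2b^{-2}H_\mu(F_{\rm window}).
\]
Average the squared error at $x$ over the Gaussian noise and over the
$b^2$ windows containing $x$. This gives a local function of $F$ with
$\mu$-mean $m^{(b)}(s)+1/(bs)$.

Reflecting $F$ in the vertical line between $x$ and its right neighbor
negates $S$ and reflects it about $x$, up to row constants. Flipping
$F$ negates $S$, up to a known term. Each operation leaves our local
function unchanged whenever it preserves $\mu$. So the function has the
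same mean under $\mu^+$ and $\mu^-$, and (U) gives
$\bar m(s)\le m^{(b)}(s)+1/(bs)$. Integrate over a compact subinterval
of $(0,\infty)$ and let $b\to\infty$. This shows
$\int_0^\infty\bar m\le2\Hr$.

By I-MMSE, the first bound of the lemma and Fatou's lemma,
\[
I(F;U^s\mid V)=\frac12\int_0^s\E\|e^t\|^2dt
\le\frac N2\int_0^s\bar m+o(N),\qquad 0<s\le\infty .
\]
At $s=\infty$ the left side is $H(F\mid V)=N\Hr+o(N)$. This gives
$\int_0^\infty\bar m\ge2\Hr$. Subtracting the inequality for finite $s$
from $H(F\mid V)$ gives (\ref{remain}).
\end{IEEEproof}

\subsection{Coincidences between circles}

The next lemma is the one place where curvature is used.

\begin{lemma}\label{geom}
Consider the quadruples $(p,q,p',q')\in\cP^4$ with
\[
\rho\le j_p,j_{p'}\le c/\rho,\qquad j_q\le2j_p,\qquad
j_{q'}\le2j_{p'},\qquad\|(q-p)-(q'-p')\|_\infty\le\ell .
\]
Call one trivial if $(p,q)=(p',q')$ or $(q,q')=(p,p')$. The sum of
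$1/(j_pj_{p'})$ over the nontrivial ones is at most
$A\ell^4L^3/\sqrt\rho$.
\end{lemma}

\begin{IEEEproof}
For $0<t\le K\le4c/\rho$ and large $c$,
\begin{equation}\label{w}
w'(t)\ge\tfrac12\sqrt{c/K},\qquad
-w''(t)\ge\tfrac1{3K}\sqrt{c/K},\qquad
\sqrt{c/K}\ge\tfrac12\sqrt\rho .
\end{equation}
Thus distinct points of depth at most $2c/\rho$ are more than $\ell$
apart, except for the two of depth zero. In a nontrivial quadruple with
$p=p'$, the points $q,q'$ must be these two. Such quadruples contribute
at most $A/\rho$. In every other nontrivial quadruple we have $p\ne q$,
$p'\ne q'$, $p\ne p'$ and $q\ne q'$. By symmetry assume
$j_p\le j_{p'}$. Fix the power of two $K$ with $K/4<j_{p'}\le K/2$.
Then all four depths are at most $K$.

Put $u_p=\chi_pw(j_p)$, which is within $1$ of the first coordinate of
$p$. We have $j_p=\gamma(u_p)$, where $\gamma(u)=c-\sqrt{c^2-u^2}$. On
the range in question $|\gamma'|\le1$ and $\gamma''\ge1/c$. Since
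$u_{q'}=u_q+u_{p'}-u_p+O(\ell)$,
\[
A\ell\ge|\gamma(u_q+u_{p'}-u_p)-\gamma(u_q)-\gamma(u_{p'})+\gamma(u_p)|
\ge\frac{|u_q-u_p||u_{p'}-u_p|}c
\ge\frac{|j_q-j_p||j_{p'}-j_p|}{4K}.
\]
So one of $q,p'$ has depth within $A\sqrt{\ell K}$ of $j_p$.

Next, fix a vector $v=(v_1,v_2)$. We count the pairs $y\ne y'$ in $\cP$
of depth at most $K$ with $\|y'-y-v\|_\infty\le\ell$. Fix their signs
$\chi,\chi'$ and the difference $d=j_{y'}-j_y$, which satisfies
$|d+v_2|\le\ell$. The function $t\mapsto\chi'w(t+d)-\chi w(t)$ is
monotone, with slope at least $(1+|d|)\sqrt\rho/(AK)$ in absolute
value. For equal signs this follows from $d\ne0$ and the bound on $w''$
in (\ref{w}). For opposite signs it follows from the bound on $w'$. At
$t=j_y$ the function must lie in a given interval of length $2\ell+2$.
Summing over $d$ and the signs, the number of pairs is at most
\begin{equation}\label{pairs}
A\ell^3\Big(1+\frac K{(1+|v_2|)\sqrt\rho}\Big).
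\end{equation}

Given $p$, choose the point among $q,p'$ that has nearby depth. Count
the remaining two points by (\ref{pairs}), with $v=q-p$ or $v=p'-p$.
Since $K\ge\rho$, there are at most
$A\ell^3(\sqrt{\ell K}+KL/\sqrt\rho)\le A\ell^4KL/\sqrt\rho$ quadruples
for this $p$ and $K$. Each has weight at most $4/(Kj_p)$. The sums over
$p$ and over $K$ each contribute a factor $O(L)$.
\end{IEEEproof}

\subsection{Gaussian approximation}

We need a normal approximation with no explicit dependence on the
dimension. The proof goes through the score function, in the spirit of
\cite{LNP,Bon}. It uses the following consequence of the inequalities
of Gross \cite{Gro} and Talagrand \cite{Tal}. If $X$ has a smooth
positive density $\pi$, then
\begin{equation}\label{GT}
W_2^2(X,Z)\le\E\|X+\nabla\ln\pi(X)\|^2 .
\end{equation}

\begin{lemma}\label{clt}
Let $G$ be the centered sum of the points of a Poisson process on
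$\mathbb R^d$ with finite intensity measure $\nu$. Let $Q\succeq t^2I$
and $\sigma\ge t>0$. Put $X=G+Q^{1/2}Z_0$, with $Z_0$ independent of
$G$, and $\Gamma=Q+\int uu^Td\nu$. Then, with an absolute constant $A$,
\[
W_2^2(X,\sigma Z)\le A\sigma^2t^{-4}\int\|u\|^4d\nu
+A\sigma^{-2}\|\Gamma-\sigma^2I\|_{\HS}^2 .
\]
\end{lemma}

\begin{IEEEproof}
Suppose first that $\nu$ is supported on $\|u\|\le t$. Let $\pi$ be the
density of $X$, and let
$\varrho=\nabla\ln\pi(X)=-\E[Q^{-1/2}Z_0\mid X]$. Mecke's formula for
Poisson processes gives
$\E[G\mid X]=\int u\,(\pi(X-u)/\pi(X)-1)\,d\nu$. Since
$X=\E[G\mid X]-Q\varrho$, we get
\[
X+\Gamma\varrho=\int u\,\vartheta_u\,d\nu,\qquad
\vartheta_u=\frac{\pi(X-u)}{\pi(X)}-1+u\cdot\varrho .
\]
With $v=Q^{-1/2}u$, we have
$\vartheta_u=\E[\exp(v\cdot Z_0-\|v\|^2/2)-1-v\cdot Z_0\mid X]$. As
$\|v\|\le1$,
\[
\E\vartheta_u^2\le\exp(\|v\|^2)-1-\|v\|^2\le\|u\|^4/t^4 .
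\]
Because $\int uu^Td\nu\preceq\Gamma$, Cauchy--Schwarz gives
$\|\Gamma^{-1/2}\int u\vartheta_ud\nu\|^2\le\int\vartheta_u^2d\nu$.
Applying (\ref{GT}) to $\Gamma^{-1/2}X$ therefore gives
$W_2^2(\Gamma^{-1/2}X,Z)\le t^{-4}\int\|u\|^4d\nu$. Also
\[
\E\|X-\sigma\Gamma^{-1/2}X\|^2=\|\Gamma^{1/2}-\sigma I\|_{\HS}^2
\le\sigma^{-2}\|\Gamma-\sigma^2I\|_{\HS}^2 .
\]
The triangle inequality finishes this case.

In general, delete the points with $\|u\|>t$, and let
$\Gamma_1\preceq\Gamma$ be the new covariance. The deleted centered sum
has second moment $\tr(\Gamma-\Gamma_1)\le t^{-2}\int\|u\|^4d\nu$.
Since $\Gamma_1^{1/2}\preceq\Gamma^{1/2}$, we also have
$\|\Gamma^{1/2}-\Gamma_1^{1/2}\|_{\HS}^2\le\tr(\Gamma-\Gamma_1)$. Both
errors are absorbed by the first term of the bound.
\end{IEEEproof}

\subsection{Trading height for signal-to-noise ratio}

In this subsection we place sensors at all tips in $\mathbb Z^2$, with
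$F=0$ outside $\Lambda$. Let $J\in[\ell,c]$ be a power of two. A
\emph{$J$-strip} $B$ is the set of brick cells in rows
$(i-1)J+1,\dots,iJ$, for some $i$. Let $F_{<B}$ be the field below
these rows, and $Y_B$ the data of the sensors with tips in these rows.
Put $\cF_B^s=(V,F_{<B},U_B^s,Y_B)$, and define
\[
\Phi(J,s)=\frac1N\sum_BH(F_B\mid\cF^s_B),\qquad
v(J,s)=\frac1N\sum_B\E\|S_B-\E[S_B\mid\cF_B^s]\|^2 .
\]
The function $v$ is nonincreasing in $s$. By I-MMSE and Lemma
\ref{area},
\begin{equation}\label{Phi}
\Phi(J,s)=\frac12\int_s^\infty v(J,t)\,dt,\qquad
v(J,s)\le48\min(s^{-2/3},s^{-4/3}).
\end{equation}
On average $O(ck)$ sensors straddle the boundary of $\Lambda$, and each
carries $O(L)$ nats. So the chain rule gives, for every $J$,
\begin{equation}\label{chain}
H(F\mid V,U^s,Y^\circ)/N\le\Phi(J,s)+O(L/c).
\end{equation}

\begin{lemma}\label{step}
Fix $\epsilon\in(0,1]$. Let $\ell\le J'<J\le c$ be powers of two, and
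suppose that $\tau=\sum_{\rho J'\le j<J/\rho}1/j$ is at least $1$. Let
$s,\Delta,m\in[L^{-9},L^9]$ satisfy
\begin{equation}\label{hyp}
m\ge m_c(s),\qquad(1+\epsilon)^2\Delta m\le\alpha\tau .
\end{equation}
Then, up to negligible terms, for every $\theta\in[1,L]$,
\begin{align}
\Phi(J,s)-\Phi(J',s+\Delta)&\le A\Delta m/\tau,\label{stepa}\\
\Phi(J,s)-\Phi(J',s+\Delta)&\le Am/(\theta^2\tau)
+A\Delta\theta\tau^{-1/2}v(J,s)^{3/4}.\label{stepb}
\end{align}
Here $A$ depends only on $\epsilon$.
\end{lemma}

\begin{IEEEproof}
Write $e=e^s$ and $g=g(s)$. Split a $J$-strip $B$ into $J'$-strips
$B'$, so that
\begin{equation}\label{split}
H(F_B\mid\cF_B^s)=\sum_{B'}H(F_{B'}\mid\cF_B^s,F_{<B'}).
\end{equation}
The strips $B'$ in the top $J/\rho$ rows of their $B$ contain at most
$2N/\rho$ cells in all, so we may ignore them. Fix any other $B'$.

\emph{The statistic.} For a tip $h$ above $B'$ and within the rows of
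$B$, put $r_h=\sum_q\chi_qe_{h+q}$. Here and below, $q$ ranges over the
points of $\cP$ for which $h+q$ is not below $B'$. By (\ref{ends}),
each reading at $h$ can be converted to $r_h+\Xi$ using
$(\cF_B^s,F_{<B'})$. Let $p$ range over the points with
$\rho J'\le j_p<J/\rho$, so that $\sum_p1/j_p=2\tau$. For $x\in B'$
define
\begin{equation}\label{T}
T_x=\E[S_x\mid V,U^s]+\frac1{2\alpha\tau}\sum_p\frac{\chi_p}{j_p}
\sum_{\text{sensors at }x-p}(r_{x-p}+\Xi),
\end{equation}
where each sensor contributes its own noise. The sensors used here
belong to $Y_B$ and not to $Y_{B'}$. The sum $r_{x-p}$ has at most
$2j_p(1+1/\rho)$ terms, and its term $q=p$ is $\chi_pe_x$. Hence
\[
T=S+Me+G\ \text{ on }B',\qquad
(Me)_x=\frac1{2\tau}\sum_p\sum_{q\ne p}
\frac{\chi_p\chi_q}{j_p}\,e_{x-p+q}.
\]
Given $(F,U^s)$, the vector $G$ is a centered Poisson sum. A sensor at
$h$ contributes the point $(r_h+\Xi)\lambda_h/(2\alpha\tau)$, where
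$\lambda_h\in\mathbb R^{B'}$ has entry $\chi_p/j_p$ at $x=h+p$ and is
zero elsewhere. Let $\nu$ be the intensity of these points. The
conditional covariance of $G$ is
\[
\Sigma=\frac1{4\alpha\tau^2}\sum_h(r_h^2+\E\Xi^2)\lambda_h\lambda_h^T .
\]

\emph{Moment estimates.} Put
$\bar g_x=(4\tau)^{-1}\sum_pj_p^{-2}\sum_qg_{x-p+q}$. For fixed $p,q$,
the cell $x-p+q$ is a noncentral brick cell for a fraction
$O(\ell^{-1/2})$ of the $x\in B'$. At such cells $g\le L^{O(1)}$ by
Lemma \ref{area}. So $(\bar g_x-m)_+$ is at most $L^{O(1)}$, and its
average over $B'$ is negligible.

Given $\Omega$, residuals in different bricks are uncorrelated. Lemma
\ref{geom} bounds the cross terms within a brick, and gives
\begin{equation}\label{Me}
\E[(Me)_x^2\mid\Omega]\le\bar g_x/\tau+\text{negligible}.
\end{equation}
The terms of $r_h$ lie in different bricks, apart from the two of depth
zero. It follows that
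\begin{equation}\label{diag}
\bar\Sigma_x:=\E[\Sigma_{xx}\mid\Omega]
=\frac{\bar g_x}{\alpha\tau}+\text{negligible},\qquad
\E(r_{x-p}+\Xi)^4\le A\ell^4j_p^2 .
\end{equation}
We claim that three further quantities are negligible. Powers of
$\alpha$ and $\tau$ are $L^{O(1)}$ and do not affect this.

(i) $|B'|^{-1}\E\int\|u\|^4d\nu$. We have
$\|\lambda_{x-p}\|^2\le AJ'/j_p^2$ and
$\sum_h\|\lambda_h\|^2\le A|B'|/(\rho J')$. With (\ref{diag}), the
quantity is at most $L^{O(1)}\ell^4/\rho$.

(ii) $\sum_{x'\ne x}\E\Sigma_{xx'}^2$. By (\ref{diag}) and
Cauchy--Schwarz, this is at most $L^{O(1)}\ell^4\sum1/(j_pj_{p'})$. The
sum is over quadruples with $q-p=q'-p'\ne0$ and $|j_q-j_p|\le J'$. The
trivial ones contribute at most $A\sum_pJ'/j_p^2\le A/\rho$. Lemma
\ref{geom} bounds the others.

(iii) $\Var(\Sigma_{xx}\mid\Omega)$. Let $n_{pp'}\le Aj_p$ count the
pairs $(q,q')$ for which $x-p+q$ and $x-p'+q'$ lie in the same brick.
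Expanding over independent centered bricks gives
$|\Cov(r_{x-p}^2,r_{x-p'}^2\mid\Omega)|\le A\ell^4n_{pp'}^2$. So the
variance is at most
$L^{O(1)}\ell^4\rho^{-1}\sum_{p,p'}n_{pp'}/(j_pj_{p'})$. The last sum
is $O(L^2)$, since trivial quadruples contribute $O(\tau^2)$ and Lemma
\ref{geom} bounds the others.

\emph{Coupling to a Gaussian channel.} Put
$\sigma^2=(1+\epsilon)m/(\alpha\tau)$ and $t^2=\epsilon m/(\alpha\tau)$.
Let $Q$ be diagonal, with entries $\max(\sigma^2-\bar\Sigma_x,t^2)$. It
is a function of $\Omega$. The diagonal entries of
$\Sigma+Q-\sigma^2I$ are
\[
(\Sigma_{xx}-\bar\Sigma_x)+(\bar\Sigma_x-m/(\alpha\tau))_+ .
\]
By (\ref{diag}), (ii) and (iii),
$\E\|\Sigma+Q-\sigma^2I\|_{\HS}^2/|B'|$ is negligible. Apply Lemma
\ref{clt} conditionally on $(F,U^s)$, and use (i). We obtain a coupling
\[
T+Q^{1/2}Z_0=S+Me+\sigma Z+\zeta\quad\text{on }B',
\]
in which $\E\|\zeta\|^2/|B'|$ is negligible. Given $(F,U^s)$, the left
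side is independent of $Y_{B'}$. So we can take $Z$ independent of
$(F,U^s,Y_{B'})$.

Let $\delta^2=1/\Delta-\sigma^2$. By (\ref{hyp}),
$\delta^2\ge\epsilon/(2\Delta)$. Put $O=S_{B'}+\sigma Z+\delta Z_1$,
with $Z_1$ independent of everything else. Jointly with $(F,Y_{B'})$,
the vector $U^s_{B'}+\Delta O$ has the law of $U_{B'}^{s+\Delta}$. With
$\cH=(\cF_B^s,F_{<B'},Z_0)$, we therefore have
\begin{equation}\label{pay1}
H(F_{B'}\mid\cH)\le H(F_{B'}\mid\cF_{B'}^{s+\Delta})
+I(F_{B'};O\mid\cH).
\end{equation}
A Gaussian channel with noise variance $\delta^2$ carries at most
$1/(2\delta^2)$ times the total variance of its input. Since
$T+Q^{1/2}Z_0$ is a function of $\cH$,
\begin{equation}\label{pay2}
I(F_{B'};O\mid\cH)\le\frac{2\Delta}\epsilon
\Big(\E\|(Me-\E[Me\mid\cH])_{B'}\|^2+\E\|\zeta\|^2\Big).
\end{equation}
Summing over $B'$ and $B$, and using (\ref{Me}), proves (\ref{stepa}).

\emph{The second bound.} Regard $M$ as a matrix indexed by $B\times B$,
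with zero rows on the ignored strips. Before splitting $B$ in
(\ref{split}), reveal $\Theta=Me+\theta Z_2$, with $Z_2$ independent of
everything else. This lowers $H(F_B\mid\cF_B^s)$ by at most
$\E\|Me\|^2/(2\theta^2)$. By (\ref{Me}), that is the first term of
(\ref{stepb}).

Inequalities (\ref{pay1}) and (\ref{pay2}) still hold with $\Theta$
added to $\cH$. Put $\tilde e=S_B-\E[S_B\mid\cF_B^s,\Theta]$, which
also equals $e_B-\E[e_B\mid\cF_B^s,\Theta]$. The first expectations in
(\ref{pay2}) now sum over $B'$ to at most $\E\|M\tilde e\|^2$.

Let $M_y$ be column $y$ of $M$. Lemma \ref{geom} gives
$\|M_y\|^2\le A/\tau$, the main term coming from $(p,q)=(p',q')$. Since
$M\tilde e=-\theta(Z_2-\E[Z_2\mid\cF_B^s,\Theta])$, the variable
$M_y\cdot M\tilde e$ has fourth moment at most $A\theta^4/\tau^2$. Let
$S_y'$ be a conditionally independent copy of $S_y$ given
$(\cF_B^s,\Theta)$. Both are integers, so
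\[
\E|\tilde e_y|^{4/3}\le\E|S_y-S_y'|^{4/3}\le\E|S_y-S_y'|^2
=2\E\tilde e_y^2 .
\]
H\"older's inequality now gives
\[
\E\|M\tilde e\|^2=\sum_y\E[\tilde e_y\,(M_y\cdot M\tilde e)]
\le A\theta\tau^{-1/2}\sum_y(\E\tilde e_y^2)^{3/4}.
\]
Sum over $B$ and apply Jensen's inequality to get (\ref{stepb}).
\end{IEEEproof}

We next iterate Lemma \ref{step}. The bound (\ref{stepa}) alone would
leave entropy of order $N/L$. That is comparable to the number of
sensors, and too large for the decoding argument below. A second pass,
using (\ref{stepb}), removes it.

\begin{lemma}\label{iterate}
If $s_*\ge0$ and $a>\int_{s_*}^\infty\bar m$, then
$H(F\mid V,U^{s_*},Y^\circ)=o(N/L)$.
\end{lemma}

\begin{IEEEproof}
Choose $\epsilon\in(0,1]$ with
$(1+\epsilon)^3\int_{s_*}^\infty\bar m<a$. Let $\Delta$ be a small
constant and $s_i=i\Delta$. If $s_*=0$, put $i_0=2$. Otherwise take
$\Delta=s_*/i_0$ for a large integer $i_0$. Put
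$i_1=\lceil\Delta^{-2}\rceil+1$. In this proof $A$ does not depend on
$\Delta$. We use three groups of steps, in order of decreasing strip
height.

\emph{Opening steps} are used only if $s_*=0$. They double $s$
repeatedly, from a value in $[L^{-6},2L^{-6})$ up to $s_{i_0}$.

\emph{Middle steps} are indexed by $i_0\le i<i_1$. Step $i$ passes from
height $J_i$ to $J_{i+1}$, with increment $\Delta$. It uses
$m=\bar m(s_{i-1})+\Delta^3$ and $\tau\ge(1+\epsilon)^2\Delta mL/a$.
For large $c$, (\ref{hyp}) then holds both at $s=s_{i-1}$ and at
$s=s_i$.

\emph{Closing steps} double $s$ repeatedly, starting from $s_{i_1-1}$,
until it exceeds $L^6$.

In a doubling step from $s$ to $2s$, put
$\kappa=\min(s,1/s)\in[L^{-6},\Delta]$. Apply Lemma \ref{step} with $1$
in place of $\epsilon$, increment $s$, $m=48\kappa^{1/3}/s$ and
$\tau\ge\kappa^{1/6}L$. By Lemma \ref{area}, (\ref{hyp}) holds when
$\Delta$ is small. The loss in (\ref{stepa}) is at most
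$A\kappa^{1/6}/L$. Over all doubling steps,
$\sum\kappa^{1/6}\le A\Delta^{1/6}$.

A requirement $\tau\ge\tau_0$ can be met with
$\ln(J/J')\le\tau_0+2\ln\rho+1$. There are $O(\ln L)$ steps. For small
$\Delta$, their requirements sum to at most
\[
L\Big[\frac{(1+\epsilon)^2}a
\Big(\int_{s_{i_0-2}}^\infty\bar m+2\Delta^2\Big)+A\Delta^{1/6}\Big]
\le\frac L{1+\epsilon}.
\]
Hence, for large $c$, all the heights fit between $\ell$ and $c$.

By (\ref{Phi}), $\Phi(J,s)=O(L^{-2})$ when $s\ge L^6$. So the closing
steps give
\[
\Phi(J_{i_1},s_{i_1})\le\Phi(J_{i_1},s_{i_1-1})\le A\Delta^{1/6}/L .
\]
For the first pass, apply (\ref{stepa}) in each middle step at
$s=s_{i-1}$. This gives $\Phi(J_i,s_{i-1})=O_\Delta(1/L)$ for every
$i$. By (\ref{Phi}),
\[
v(J_i,s_i)\le2\Phi(J_i,s_{i-1})/\Delta=O_\Delta(1/L).
\]
For the second pass, apply (\ref{stepb}) at $s=s_i$ with
$\theta=L^{1/8}$. Each middle step now loses $O_\Delta(L^{-9/8})$, and
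therefore
\[
\Phi(J_{i_0},s_{i_0})\le A\Delta^{1/6}/L+O_\Delta(L^{-9/8}).
\]
If $s_*=0$, the opening steps add at most $A\Delta^{1/6}/L$. By
(\ref{Phi}), the initial interval $s<2L^{-6}$ adds $O(L^{-2})$. Now use
(\ref{chain}), and let $c\to\infty$ and then $\Delta\to0$.
\end{IEEEproof}

\subsection{Achievability in Theorem \ref{disc}}

Let $a>a'>2\Hr$. By Lemmas \ref{area} and \ref{iterate}, at density
$a'/L$ we have
\[
H(F\mid Y^\circ)\le H(V)+H(F\mid V,Y^\circ)=o(N/L).
\]
Integrate (\ref{deriv}) for $Y^\circ$ from $a'/L$ to $a/L$, and use
monotonicity. At density $a/L$ this gives
\[
\sum_hI(F;X_h+\Xi\mid Y^\circ)=o(N),
\]
where $h$ ranges over the tips of discs inside $\Lambda$.

Let $F'$ be a sample from the posterior given $Y^\circ$, conditionally
independent of $F$, and put $z=F-F'$. The total variation distance
between $\Xi$ and $\Xi+u$ is bounded below over the nonzero integers
$u$. Pinsker's inequality and the triangle inequality thus give
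\[
P(X_h(z)\ne0)\le A\,I(F;X_h+\Xi\mid Y^\circ),
\]
where $X_h(z)$ is the sum of $z$ over the disc. So the set
$\mathcal A=\{h:X_h(z)\ne0\}$ has expected size $o(N)$.

At a tip $h\notin\mathcal A$, the value $z_h$ is determined by the
lower rows of $z$. Hence $z$ is determined by $\mathcal A$, its values
on $\mathcal A$, and its values on the $O(ck)$ cells that are not tips
of discs inside $\Lambda$. It follows that $H(z)=o(N)$.

On the other hand, the event $z=z_0$ fixes $F$ on the support of $z_0$.
So $P(z=z_0)\le(1-\eta)^{\|z_0\|_1-4k}$, which gives
$H(z)\ge\eta(\E\|z\|_1-4k)$. Thus $F'$ has expected distortion $o(1)$,
uniformly over admissible laws.

Fix $c$ so large that this is at most $D/2$ on a square of side $c^2$.
The admissible laws are all the mixtures over finitely many rim values.
By the minimax theorem, one randomized decoder has expected distortion
at most $D/2$ for every rim value. Tile the torus by such squares,
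leaving $o(N)$ cells over as $k\to\infty$, and apply this decoder in
each square. Given the rims, the error counts in the squares are
independent and bounded. By the law of large numbers, the distortion is
below $D$ with probability tending to one. Since $a>2\Hr$ was
arbitrary, $\liminf_cC_c(D)/L\ge1/(2\Hr)$.

\subsection{The converse in Theorem \ref{disc}}

A rate-distortion bound would not give the same constant for every $D$.
We show instead that below the threshold the sensors are nearly useless
for estimating individual cells. All-or-nothing behavior of this kind
is known for unstructured random measurements \cite{RXZ,NZ}.

\begin{lemma}\label{blind}
For each $D'<D_0$ there is an $\iota>0$ with the following property.
For all large $k$, if $I(F;G)\le\iota N$, then every estimate based on
$G$ has expected distortion at least $D'$.
\end{lemma}

\begin{IEEEproof}
Choose $b$ for which the minimum in (\ref{D0}) exceeds $D'$. Tile all
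but $o(N)$ cells by $b\times b$ squares, and let $\Omega_b$ record
their rims. The squares are independent given $\Omega_b$, so
\[
\sum_{\rm squares}I(F_{\rm square};G\mid\Omega_b)\le I(F;G)\le\iota N .
\]
By the inequalities of Pinsker and Jensen, adding $G$ to $\Omega_b$
lowers the optimal expected distortion by at most $b\sqrt\iota$. Take
$\iota$ small.
\end{IEEEproof}

Fix $D<D'<D_0$ and $a<2\Hr$, and let $Y$ be the torus data at density
$a/L$. By Lemma \ref{area}, we can fix $s>0$ so small that
$a_s:=\int_s^\infty\bar m>a$ and, for large $c$,
$I(F;V,U^s)\le\iota N$.

Formula (\ref{ends}) also holds on the torus. It has $4c+2$ terms, each
bounded by $\ell$, and at most $2\ell$ of them lie in any one brick. So
$\Var(X_h\mid V)\le Ac\ell^3$. An integer variable of variance
$\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+1/12))$.
Since $\ln\ell=o(L)$,
\begin{equation}\label{up}
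I(F;Y\mid V)\le\alpha\sum_hH(X_h\mid V)\le aN/2+o(N).
\end{equation}
For any $a'>a_s$, Lemma \ref{iterate} and (\ref{remain}) show that
$I(F;Y\mid V,U^s)\ge a_sN/2-o(N)$ at density $a'/L$. This information
is concave in the density and vanishes at zero. Letting
$a'\downarrow a_s$, we get at density $a/L$
\begin{equation}\label{low}
I(F;Y\mid V,U^s)\ge aN/2-o(N).
\end{equation}
The left side of (\ref{up}) minus that of (\ref{low}) equals
$I(F;U^s\mid V)-I(F;U^s\mid V,Y)$. By I-MMSE,
\[
\int_0^s\E\big\|\E[S\mid V,U^t,Y]-\E[S\mid V,U^t]\big\|^2dt=o(N).
\]
So the integrand is $o(N)$ for some $t\le s$. Each $F_x$ is known from
$V$ or is a difference of two adjacent entries of $S$. The posterior
means of $F$ with and without $Y$ are therefore also within $o(N)$ in
mean square. Hence the optimal expected distortions given $(V,U^t,Y)$
and given $(V,U^t)$ differ by $o(1)$. The latter is at least $D'$ by
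Lemma \ref{blind}.

For large $c$, the expected distortion of any decoder based on $Y$ thus
exceeds $(D+D')/2$ for all large $k$. At an achievable rate it would be
at most $D+o(1)$ as $k\to\infty$. Since $a<2\Hr$ was arbitrary,
$\limsup_cC_c(D)/L\le1/(2\Hr)$. This completes the proof of Theorem
\ref{disc}.

\subsection{Polygonal coverage}

With straight sides, a few readings at suitable positions nearly
determine another one, however large the range is.

\begin{theorem}[Polygons]\label{poly}
Let $\mathcal K$ be a convex polygon whose sides are parallel to
integer vectors. Keep the model of Section \ref{sec:model}, but let a
sensor at $h$ count the targets in $h+(c\mathcal K\cap\mathbb Z^2)$.
Then $\sup_{c\ge1}C_c(D)<\infty$ for every $0<D<D_0$.
\end{theorem}

\begin{IEEEproof}
We may assume there is no noise. Choose nonzero integer vectors
$v_1,\dots,v_r$, one for each side direction, all in one open
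half-plane. For an integer $u\ge1$, let $\nabla_u$ be the product of
the difference operators with steps $uv_1,\dots,uv_r$. It annihilates
constants, and also the indicator of any half-plane parallel to a side.

If $x$ is farther than $Au$ from every vertex of $c\mathcal K$, then
the ball of radius $u\sum_i\|v_i\|$ about $x$ meets at most one side.
Here $A$ depends only on $\mathcal K$. So
$\nabla_u\mathbf 1_{c\mathcal K}$ vanishes at $x$, and
$\|\nabla_u\mathbf 1_{c\mathcal K}\|_1\le Au^2$. It follows that
$|(\nabla_uX)_h|\le Au^2$ for every field and every $c$.

Let $\mathcal E$ be the set of nonempty subset sums of the $v_i$. It
does not contain $0$. The outputs at the positions $h+u\mathcal E$
therefore confine $X_h$ to at most $Au^2$ values. Each set
$u\mathcal E$ meets at most $4^r$ of the others. So there are
$u_1<u_2<\cdots$, with $u_i\le Ai$, for which the sets $u_i\mathcal E$
are disjoint.

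In the plane, the first $i$ for which every position in
$h+u_i\mathcal E$ holds a sensor is geometric, with mean at most
$(1-e^{-\alpha})^{-2^r}$. For fixed $c$ the output $X_h$ is bounded, so
the same estimate applies on the torus as $k\to\infty$. By Jensen's
inequality,
\[
\limsup_{k\to\infty}H(X_h\mid Y)\le A\ln\frac2{1-e^{-\alpha}}.
\]
Integrating (\ref{deriv}) gives
\[
\limsup_{k\to\infty}\frac{I(F;Y)}N
\le A\int_0^\alpha\ln\frac2{1-e^{-t}}\,dt .
\]
The right side does not depend on $c$ and tends to zero with $\alpha$.
Fix $D<D'<D_0$, and choose $\alpha$ so that it is below the $\iota$ of
Lemma \ref{blind}. Then $C_c(D)\le1/\alpha$ for every $c$.
\end{IEEEproof}

\section{Capacity Examples}\label{sec:ex}

For the uniform field, $\Hr=\ln2$ and $D_0=1/2$. So discs have
$C_c(D)\sim\frac12\log_2c$ for every $0<D<1/2$, while squares have
bounded capacity. To compare with \cite{RNK05}, let $|\mathcal S_c|$ be
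the number of cells in a disc, and take the uniform joint type in
Theorem 1 of that paper. The numerator is then the mutual information
of one reading, and the denominator is $|\mathcal S_c|$ bits. That
lower bound is therefore at most
$\log_2(|\mathcal S_c|+1)/|\mathcal S_c|$.

The numerical examples of \cite{RNK05} use the fields with weights
\[
\Big(\frac{1-p}p\Big)^{\#\{\text{targets}\}
+2\#\{\text{disagreeing neighbor pairs}\}},\qquad\tfrac12\le p<1 .
\]
Here $\ln(p/(1-p))$ is the inverse temperature for a fixed energy, so
$\Hr$ is nonincreasing in $p$. The limit $1/(2\Hr)$ is therefore
nondecreasing in $p$. The benefit of structure, observed there for a
lower bound with single-cell sensors, thus holds for the leading term
of the true capacity of long-range disc counters.

For the critical Ising ferromagnet in zero field, Onsager's solution
\cite{Ons} gives $\Hr\approx0.3065$. For $0<D<D_0$ the ratio
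$C_c(D)/\ln c$ then tends to about $1.63$, which is $2.26$ times its
limit for the uniform field.

These are limits in which $k\to\infty$ first and $c\to\infty$ second.
The proof gives no useful estimate at a moderate radius, and it does
not give a decoder whose cost per cell is polynomial in $c$.

\end{document}
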